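# Approximation schemes for multidimensional dynamic programs with monotone submodular structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon and Halman generate FPTASes automatically for monotone stochastic dynamic programs with a scalar state. We extend their approach to states in $\{0,\dots,B\}^d$, with $B$ written in binary. We require each step of the recursion to preserve the class of nonnegative, nondecreasing, submodular functions. We keep their three other requirements: values are at most exponentially large or small, steps do not amplify relative errors, and steps can be evaluated efficiently. No convexity of the cost-to-go functions is assumed.

We prove that such a program admits a deterministic FPTAS when $d$ is fixed. It admits a fully polynomial randomized scheme (FPRAS) when both $d$ and the horizon are part of the input, provided that the steps other than weighted sums over join-preserving transitions are nested to constant depth. If neither restriction holds, approximation is PSPACE-hard. Without submodularity it is NP-hard already for $d=2$. One consequence is an FPRAS for the probability that an arbitrary project network misses its deadline, when the activity durations are independent and have explicitly listed, binary-encoded values.

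**Keywords:** Dynamic programming, FPTAS, FPRAS, submodularity, K-approximation sets and functions.

## 1 Introduction

**Frameworks for stochastic dynamic programs.** A fully polynomial time approximation scheme (FPTAS) achieves relative error $\epsilon$ in time polynomial in the input size and $1/\epsilon$. An FPRAS does so with high probability. The technique of K-approximation sets [HKM+09] yields FPTASes for whole families of stochastic dynamic programs (DPs) [HKL+14]. Alon and Halman [AH21] reduced the monotone case to four conditions on an abstract recursion, and fitted 18 problems into it. They closed by asking which other structural properties of functions support such a framework.

**Vector states.** In these frameworks the state is a single number. A project, a production line or an epidemic on a network needs a vector, and the evidence on vector states has been discouraging. Monotonicity is insufficient, because the two-dimensional knapsack problem has no FPTAS unless P = NP [KS81]. Halman and Nannicini [HN19] exhibit nondecreasing convex-extensible functions of two variables that have no succinct approximation. The scheme of [CDJ14] for discretely convex DPs in fixed dimension has additive error and takes pseudopolynomial time.

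**Our results.** We show that monotonicity does suffice when it is combined with *submodularity*,

$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y),$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This is the standard hypothesis of lattice programming [Top78]. It holds trivially for $d=1$, and it does not restrict the shape of $f$ along a coordinate axis.

Call a step of the recursion *linear* if it adds a stage cost to a nonnegative weighted sum over transitions that preserve $\vee$. Expectations under random max-plus dynamics are of this kind. The *depth* of a DP is the largest number of other steps, such as decisions, on a chain of dependencies.

**Main Theorem.** *Consider DPs on $\{0,\dots,B\}^d$ that satisfy Conditions 1–4 of Section 3.1.*

1. *For every fixed dimension $d$ they admit a deterministic FPTAS, whatever the depth.*
2. *For every fixed depth they admit an FPRAS, whatever the dimension and the number of linear steps.*
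3. *If dimension and depth are both unrestricted, there is in general no FPRAS unless BPP = PSPACE.*

Both schemes approximate the cost-to-go at all states simultaneously. For the decision processes of Section 3.2 the four conditions hold automatically, and the schemes also return $(1+\epsilon)$-optimal policies. Table 1 lists applications.

**Table 1: Applications.** The assumptions on each problem are given in the indicated section.

| | Problem | Held fixed | Scheme | Section |
|---|---|---|---|---|
| 1 | Adaptive time-cost trade-off in a flow line, with convex expediting costs | number of machines | FPTAS | 3.4 |
| 2 | Deadline overrun probability or expected lateness penalty of a project network | nothing | FPRAS | 3.6 |
| 3 | Optimal release times in a project network | nothing | FPRAS | 3.6 |
| 4 | Probability of a short $s$-$t$ path in an acyclic graph | nothing | FPRAS | 3.6 |
| 5 | Counting words that a nondeterministic automaton accepts within a budget | nothing | FPRAS | 3.6 |
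| 6 | Adaptive containment of a contagion | number of interventions | FPRAS | 3.6 |

**Previous approaches in high dimension.** Swamy and Shmoys [SS12] approximate a class of stochastic linear programs with a constant number of stages. Their running time depends polynomially on a cost inflation ratio. Ours depends only on the logarithms of costs and probabilities, so rare and expensive events are allowed.

The closest counting results are the FPRAS of Arenas, Croquevielle, Jayaram and Riveros for #NFA [ACJR21], and the FPRASes for two-terminal reliability in acyclic graphs [ABM24, FG24]. Both problems lie in the case $B=1$, depth 0, of our theorem. Through [ACJR21], the threshold questions in rows 2, 4 and 5 can be handled in pseudopolynomial time. We are not aware of an earlier fully polynomial scheme for them with binary-encoded data. For project networks, exact computation is #P-hard [Hag88]. Ando [And17] gives an FPTAS for the distribution function under uniform durations and bounded treewidth.

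**Our approach.** As in [AH21], we alternate one step of the recursion with one compression. The new ingredient is that a nondecreasing submodular function is controlled by its restrictions to the $d$ axes. These are univariate monotone functions, so they have small K-approximation sets. In fixed dimension we tabulate the function on the product of these sets. In high dimension we use their union as test points, to decide which scenarios to keep in a random sample. Both compressions return a submodular function, so they can be iterated over the whole horizon.

**Organization of the paper.** Section 2 develops the two compressions. Section 3 contains the model, the schemes, the applications and the hardness results. Section 4 concludes.

## 2 K-approximation sets and functions in several dimensions

**Related research.** The univariate construction in Lemma 2.3 comes from [HKM+09, HKL+14]. The closure rules of Proposition 2.2 are classical, and the last is due to Topkis [Top78]. Proposition 2.5 is an instance of sensitivity sampling [LS10]. For set functions, that is for $B=1$, sparsifiers of this kind appear in [BDF+12, RY22, KK24]. Carrying samples from layer to layer while keeping them accurate for all sets of states is also central to [ACJR21].

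**Notation.** Let $X=\{0,\dots,B\}^d$ with $B\ge1$, and let $e_i$ be the $i$th unit vector. Let $\mathcal M$ be the class of nondecreasing submodular functions $X\to\mathbb Q_{\ge0}$. We say that $\tilde f$ is a *K-approximation* of $f$ if $f\le\tilde f\le Kf$ everywhere. For $U\ge2$, we call $f$ *$U$-bounded* if its positive values lie in $[1/U,U]$.

A map $\psi:X\to X$ is *join-preserving* if $\psi(x\vee y)=\psi(x)\vee\psi(y)$. Such maps are nondecreasing and closed under composition. They include every map of the form

$$\psi(x)_j=\max_i\varphi_{ji}(x_i),\qquad \varphi_{ji}\text{ nondecreasing}.$$

A *grid* is a product $W=W_1\times\dots\times W_d\subseteq X$ with $B\in W_i$ for every $i$. Write $\|W\|=\sum_i|W_i|$. Let $\lceil s\rceil_i$ be the least element of $W_i$ that is at least $s$, and put

$$\pi_W(x)=(\lceil x_1\rceil_1,\dots,\lceil x_d\rceil_d).$$

This map preserves both $\vee$ and $\wedge$. We call $f$ a *grid function* on $W$ if $f=f\circ\pi_W$.

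**Definition 2.1.** A *decision cost* is a function $c:X\times X\to\mathbb Q_{\ge0}\cup\{\infty\}$ that is jointly submodular in $(x,y)$, nondecreasing in $x$, nonincreasing in $y$, and finite whenever $y=(B,\dots,B)$.

Thus $c(x,y)$ is the price of moving from $x$ to $y$, where smaller states are better. Examples are sums of the following terms:

- $h(x)$ with $h\in\mathcal M$;
- $\theta(y_i)$ with $\theta$ finite, nonnegative and nonincreasing;
- $\varphi(x_i-y_j)$ with $\varphi$ nonnegative, convex, nondecreasing and finite at 0.

**Proposition 2.2 (Calculus of $\mathcal M$).** *Let $f,g\in\mathcal M$. The following functions belong to $\mathcal M$.*

1. *$\alpha f+\beta g$, for rationals $\alpha,\beta\ge0$.*
2. *$f\circ\psi$, for a join-preserving $\psi$.*
3. *$\min\{f,\alpha\}$, for a rational $\alpha\ge0$.*
4. *$x\mapsto\min_y\{c(x,y)+f(y)\}$, for a decision cost $c$.*

*Proof.* Nonnegativity and monotonicity are clear in each case, and so is rule 1.

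For rule 2, we have $\psi(x\wedge y)\le\psi(x)\wedge\psi(y)$. Hence

$$f(\psi(x\vee y))+f(\psi(x\wedge y))\le f(\psi(x)\vee\psi(y))+f(\psi(x)\wedge\psi(y))\le f(\psi(x))+f(\psi(y)).$$

For rule 3, put $\varphi(s)=\min\{s,\alpha\}$ and $a=f(x\wedge y)\le\min\{f(x),f(y)\}$. Since $\varphi$ is nondecreasing and concave,

$$\varphi(f(x\vee y))\le\varphi(f(x)+f(y)-a)\le\varphi(f(x))+\varphi(f(y))-\varphi(a).$$

For rule 4, let $y$ and $y'$ be minimizers for $x$ and $x'$. Use $y\vee y'$ at $x\vee x'$ and $y\wedge y'$ at $x\wedge x'$, and add the submodular inequalities of $c$ and $f$. □

A nonnegative nondecreasing function of one coordinate lies in $\mathcal M$. By rule 2, so does $g(\max_i x_i)$ for every nonnegative nondecreasing $g$.

**Lemma 2.3 (Rounding).** *Let $f\in\mathcal M$ be $U$-bounded and let $0<\gamma\le1$. With $O(d\gamma^{-1}\log U\log(B+1))$ evaluations of $f$, one can construct a grid $W=\mathrm{Grid}(f,\gamma)$ with $|W_i|=O(\gamma^{-1}\log U)$ such that*

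$$f(\lceil s\rceil_i\,e_i)\le(1+\gamma)f(se_i)\qquad\text{for all } i\text{ and } s. \tag{1}$$

*Moreover, $f\circ\pi_W$ belongs to $\mathcal M$ and is a $(1+d\gamma)$-approximation of $f$.*

*Proof.* Build $W_i$ downward from $w=B$. Find by binary search the least $s$ with $f(we_i)\le(1+\gamma)f(se_i)$. If $s=0$, stop. Otherwise add $s-1$ to $W_i$ and continue with $w=s-1$. This gives (1). The value drops by a factor greater than $1+\gamma$ at each new point, and the process stops at the value 0. The bound on $|W_i|$ follows.

Fix $x$, and pass from $x$ to $\pi_W(x)$ one coordinate at a time. Let $y$ be the point just before coordinate $i$ is raised, and let $p=\lceil x_i\rceil_i\,e_i$. The next point is $y\vee p$, and $y\wedge p=x_ie_i$. By submodularity, (1) and monotonicity,

$$f(y\vee p)-f(y)\le f(p)-f(x_ie_i)\le\gamma f(x_ie_i)\le\gamma f(x).$$

Summing over $i$ gives $f(x)\le f(\pi_W(x))\le(1+d\gamma)f(x)$. Membership in $\mathcal M$ is Proposition 2.2(2). □

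From now on $\delta\le1/2$ is the reciprocal of an integer. The first compression stores the rounded function as a table. It also shortens the entries, so that their lengths do not compound along the recursion.

**Proposition 2.4 (Compression by tabulation).** *Let $f\in\mathcal M$ be $U$-bounded. A deterministic procedure $\mathrm{Tabulate}(f,\delta)$ returns a grid function in $\mathcal M$ that is a $(1+\delta)^3$-approximation of $f$. Its table has at most $N^d$ entries, where $N=\Theta(d\delta^{-1}\log U)$, and each entry has length polynomial in $N^d$. The running time is polynomial in $N^d$, $\log(B+1)$ and the time to evaluate $f$.*

*Proof.* Let $W=\mathrm{Grid}(f,\delta/d)$. For $w\in W$, let $v(w)$ be $f(w)$ rounded up to an integer power of $1+\delta$, with $v(w)=0$ if $f(w)=0$. By linear programming, find a nondecreasing submodular $g:W\to\mathbb Q$ with

$$v\le g\le(1+\delta)v.$$

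The program is feasible, because $(1+\delta)f$ is a solution. It has $|W|$ variables and $O(|W|^2)$ constraints, and its data have length polynomial in $N$. So the solution found has length polynomial in $N^d$, regardless of the lengths of the values of $f$.

On $W$ we have $f\le g\le(1+\delta)^2f$. Return $g\circ\pi_W$. It belongs to $\mathcal M$ because $\pi_W$ preserves $\vee$ and $\wedge$, and Lemma 2.3 gives the approximation ratio. □

The second compression avoids the table. Its input is a sum $f=a_1+\dots+a_J$ of functions in $\mathcal M$, and its output is a short weighted subsum.

**Algorithm 1:** $\mathrm{Sparsify}(a_1,\dots,a_J;\ \delta,\eta)$

1. Let $W=\mathrm{Grid}(f,1)$ and $P=\{(i,w):w\in W_i,\ f(we_i)>0\}$.
2. For each $j$, let $\sigma_j=\sum_{(i,w)\in P}a_j(we_i)/f(we_i)$.
3. Let $M=6\delta^{-2}\lceil\log_2(4|X|/\eta)\rceil$.
4. Let $q_j$ be $\min\{1,\,M\sigma_j+1/J\}$ rounded up to an integer power of 2.
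5. Keep each index $j$ independently with probability $q_j$.
6. Return the terms $a_j/((1-\delta)q_j)$ for the kept indices.

**Proposition 2.5 (Compression by sampling).** *Let $f$ be $U$-bounded and let $0<\eta<1$. With probability at least $1-\eta$, Algorithm 1 returns*

$$O\big(d\,\delta^{-2}\log U\,(d\log(B+1)+\log(1/\eta))\big)$$

*terms, whose sum lies in $\mathcal M$ and is a $\frac{1+\delta}{1-\delta}$-approximation of $f$.*

*Proof.* We first show that

$$a_j(x)\le2\sigma_jf(x)\qquad\text{for all } j\text{ and all } x\in X. \tag{2}$$

Put $p_i=\lceil x_i\rceil_i\,e_i$, so that $x\le p_1\vee\dots\vee p_d$. A nonnegative submodular function satisfies $a(y\vee y')\le a(y)+a(y')$. Therefore $a_j(x)\le\sum_ia_j(p_i)$. If $f(p_i)=0$, then $a_j(p_i)=0$. Otherwise (1) gives $f(p_i)\le2f(x_ie_i)\le2f(x)$, so

$$a_j(p_i)\le2f(x)\,\frac{a_j(p_i)}{f(p_i)}.$$

Summing over $i$ proves (2).

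Fix $x$, and let $S(x)$ be the sum of $a_j(x)/q_j$ over the kept indices. Its mean is $f(x)$. If $f(x)=0$, then $S(x)=0$. Suppose that $f(x)>0$. An index with $q_j<1$ has $q_j\ge M\sigma_j$, so by (2) it contributes at most $2f(x)/M$. An index with $q_j=1$ contributes a constant, which we may split into constants of at most that size. The multiplicative Chernoff bound now gives

$$\Pr\big(|S(x)-f(x)|>\delta f(x)\big)\le2e^{-\delta^2M/6}\le\frac{\eta}{2|X|}.$$

By a union bound, $S/(1-\delta)$ has the claimed ratio on all of $X$ with probability at least $1-\eta/2$. It lies in $\mathcal M$ by Proposition 2.2(1).

Finally, $\sum_j\sigma_j=|P|\le\|W\|$. The expected number of kept indices is therefore at most $\mu=2(M\|W\|+1)$. The number exceeds $2\mu$ with probability at most $e^{-\mu/3}\le\eta/2$. Since $\|W\|=O(d\log U)$, the size bound follows. □

## 3 Model and approximation schemes

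### 3.1 Our model

A DP defines functions $z_1,\dots,z_n$ on $X$ by

$$z_t=F_t\big((z_r)_{r\in R_t}\big),\qquad R_t\subseteq\{1,\dots,t-1\}. \tag{3}$$

The operator $F_t$ is called *step $t$*. If $R_t$ is empty, the step simply supplies a function. In control problems the index runs backward in time.

**Condition 1 (structure).** If all $f_r$ belong to $\mathcal M$, then so does $F_t((f_r))$.

**Condition 2 (size).** Every $z_t$ is $U$-bounded. The numbers $n$, $d$, $\log(B+1)$ and $\log U$ are polynomially bounded in the input size.

**Condition 3 (errors are not amplified).** If $L\ge1$ and each $f_r\in\mathcal M$ is an $L$-approximation of $z_r$, then $F_t((f_r))$ is an $L$-approximation of $z_t$.

**Condition 4 (evaluation).** Suppose that the $f_r\in\mathcal M$ are grid functions, each given by its sets $W_1,\dots,W_d$ and a value oracle. Then $F_t((f_r))(x)$ can be computed exactly, in time polynomial in the input size, the sizes $\|W\|$ and the length of the oracle answers.

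A DP satisfying Conditions 1–4 is a *submodular DP*. For $d=1$ these correspond to the direct DPs of [AH21] whose steps preserve monotonicity.

Step $t$ is *linear* if it is given in the form

$$z_t(x)=h_t(x)+\sum_{j=1}^{m_t}p_{tj}\,z_{r_{tj}}(\psi_{tj}(x)). \tag{4}$$

Here $r_{tj}\in R_t$, and the rationals $p_{tj}\ge0$ are listed in the input. The function $h_t\in\mathcal M$ and the join-preserving maps $\psi_{tj}$ must be computable in polynomial time. Every other step is *nonlinear*.

The *depth* of $t$ is the largest depth of an index in $R_t$ (zero if $R_t$ is empty), plus one if step $t$ is nonlinear. The depth of the DP is the largest depth of an index.

### 3.2 An example: finite-horizon decision processes

A linear step describes a stage cost followed by a random transition. Two nonlinear steps describe control. A *decision step* is

$$z_t(x)=\min_{y\in X}\{c_t(x,y)+z_r(y)\}, \tag{5}$$

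where $c_t$ is a decision cost computable in polynomial time. A *restart step* offers to renew the whole system at a given rational price $\alpha_t\ge0$:

$$z_t(x)=\min\{z_r(x),\ \alpha_t+z_r(0)\}. \tag{6}$$

An observed, exogenous Markov environment with explicitly listed states is modeled by one function per period and environment state.

**Proposition 3.1.** *Every DP made of steps (4), (5) and (6), with $d$ in unary and $B$ in binary, is a submodular DP.*

*Proof.* Condition 1 follows from Proposition 2.2. Each step is nondecreasing in its arguments and satisfies $F_t((Lf_r))\le L\,F_t((f_r))$ for $L\ge1$. This gives Condition 3.

Let $b$ bound the lengths of the coefficients and of the finite cost values. Each $z_t(x)$ is a sum of nonnegative terms, each the product of one cost value and at most $n$ coefficients. A positive value is thus at least $2^{-(n+1)b}$. By induction, all values are at most $((m+2)2^b)^n$, where $m=\max_tm_t$. This gives Condition 2.

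Condition 4 needs an argument only for (5). Let $f\in\mathcal M$ be a grid function on $W$. Replacing $y$ by $\pi_W(y)$ leaves $f(y)$ unchanged and does not increase $c_t(x,y)$, so we may minimize over $W$.

The set of $y\in W$ with $c_t(x,y)<\infty$ is nonempty and closed upward. By submodularity it is closed under $\wedge$. Hence it equals $\{y\in W:y\ge\ell\}$ for some $\ell$. We find $\ell_i$ by scanning $W_i$ with the other coordinates set to $B$.

Identify each such $y$ with the set $\{(i,w):w\in W_i,\ w\le y_i\}$. These sets form an explicitly described family, closed under union and intersection, on $\|W\|$ elements. A submodular function given by an oracle can be minimized over such a family in polynomial time [Sch00]. Apply this to $c_t(x,\cdot)+f$. □

### 3.3 FPTAS in fixed dimension

**Algorithm 2:** FPTAS for submodular DPs

1. Let $\delta=1/\lceil8n/\epsilon\rceil$.
2. For $t=1,\dots,n$, let $\bar z_t=F_t((\tilde z_r))$, accessed as an oracle, and set $\tilde z_t=\mathrm{Tabulate}(\bar z_t,\delta)$.
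3. Return $\tilde z_1,\dots,\tilde z_n$.

**Theorem 3.2.** *For a submodular DP and $0<\epsilon\le1$, Algorithm 2 returns a $(1+\epsilon)$-approximation of every $z_t$. Its running time is polynomial in the input size and in $N^d$, where $N=O(dn\epsilon^{-1}\log U)$. For fixed $d$ it is an FPTAS.*

*Proof.* Put $K=e^{4\delta}$, so that $K^n\le e^{\epsilon/2}\le1+\epsilon$. We show by induction that $\tilde z_t$ is a grid function in $\mathcal M$ and a $K^t$-approximation of $z_t$.

By Conditions 1 and 3, $\bar z_t$ lies in $\mathcal M$ and is a $K^{t-1}$-approximation of $z_t$. In particular it is $2U$-bounded. Proposition 2.4 applies and loses a factor $(1+\delta)^3\le K$. This completes the induction.

By the same proposition, every stored entry has length polynomial in $N^d$. By Condition 4, each evaluation of $\bar z_t$ takes time polynomial in $N^d$ and the input size. So does each of the $n$ calls to Tabulate. □

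### 3.4 An example in fixed dimension: time-cost trade-off in a flow line

Jobs $1,\dots,T$ pass in this order through machines $1,\dots,d$. When job $j$ is admitted, its vector $p$ of nonnegative integer processing times is revealed. This vector has an arbitrary, explicitly listed distribution, independent of those of the other jobs.

Before the next job is revealed, the controller may shorten operation $i$ by an integer $u\in[0,p_i]$. The cost $\varphi_{ji}(u)$ is nonnegative, convex and nondecreasing. The job then pays $g_j(C_j)$, where $C_j$ is its completion time and $g_j$ is any nonnegative nondecreasing function. A lump-sum penalty for missing a due date is one example. All costs are computable in polynomial time. The goal is an adaptive policy of least expected cost.

Let $x_i$ be the time at which machine $i$ becomes free, and let $B$ bound the total processing time. A linear step averages over $p$. For each value of $p$ and each machine $i$ in turn, we use two steps:

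- A linear step sets $x_i$ to $\min\{B,\ \max\{x_i,x_{i-1}\}+p_i\}$, where $x_0=0$.
- A decision step has cost $\varphi_{ji}(x_i-y_i)+\sum_{l\ne i}\chi(x_l-y_l)$.

Here $\varphi_{ji}$ is extended by $\varphi_{ji}(0)$ below 0 and by $\infty$ above $p_i$. The function $\chi$ is 0 on nonpositive arguments and $\infty$ elsewhere. After the last machine, a linear step adds $g_j(x_d)$.

Replacing a decision $y$ by $y\wedge x$ does not change its cost and cannot increase the cost-to-go. So the formulation gains nothing from idling, and without idling the cap $B$ has no effect. Theorem 3.2 gives an FPTAS for every fixed number of machines.

### 3.5 FPRAS in arbitrary dimension

We now store $\tilde z_t$ as a list of terms in $\mathcal M$ whose sum is $\tilde z_t$. At depth 0, a term is a weighted scenario: a sequence of transitions and roundings, followed by one stage cost.

**Algorithm 3:** FPRAS for submodular DPs

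1. Let $\delta=1/\lceil8n/\epsilon\rceil$.
2. For $t=1,\dots,n$:
   - (a) Form a list with sum $\bar z_t=F_t((\tilde z_r))$. If step $t$ is linear, the list consists of $h_t$ and the functions $p_{tj}\,a\circ\psi_{tj}$, for all $j$ and all terms $a$ of $\tilde z_{r_{tj}}$. Otherwise it has the single term $\bar z_t$, evaluated on demand by Condition 4.
   - (b) Apply Sparsify to the list, with parameters $\delta$ and $\eta/n$. Let $\hat z_t$ be the sum of the returned terms.
   - (c) Let $W=\mathrm{Grid}(\hat z_t,\delta/d)$. Compose each returned term with $\pi_W$, and store the resulting list, with $W$, as $\tilde z_t$.
3. Return $\tilde z_1,\dots,\tilde z_n$.

**Theorem 3.3.** *Fix $k\ge0$. Consider a submodular DP of depth at most $k$, and let $0<\epsilon\le1$ and $0<\eta<1$. With probability at least $1-\eta$, Algorithm 3 returns a $(1+\epsilon)$-approximation of every $z_t$. The time to construct these functions, and to evaluate them at any state, is polynomial in the input size, $1/\epsilon$ and $\log(1/\eta)$. The degree of the polynomial does not depend on $d$ or $n$.*

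*Proof.* We first bound the error. Again put $K=e^{4\delta}$. Suppose that for each $r<t$, the function $\tilde z_r$ is a grid function, its terms lie in $\mathcal M$, and it is a $K^r$-approximation of $z_r$.

The terms formed in (a) lie in $\mathcal M$, by Proposition 2.2 for a linear step and by Condition 1 otherwise. By Condition 3, their sum $\bar z_t$ is a $K^{t-1}$-approximation of $z_t$, and so it is $2U$-bounded. Conditionally on all earlier random choices, the conclusion of Proposition 2.5 holds with probability at least $1-\eta/n$. When it does, Lemma 2.3 gives

$$\bar z_t\le\tilde z_t\le\frac{(1+\delta)^2}{1-\delta}\,\bar z_t\le K\bar z_t.$$

The terms of $\tilde z_t$ lie in $\mathcal M$ by Proposition 2.2. So the hypothesis extends to $t$. With probability at least $1-\eta$ all $n$ calls succeed, and the final ratio is at most $K^n\le1+\epsilon$.

We next bound the running time on this event. By Proposition 2.5, every stored list has at most

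$$\Lambda=O\big(dn^2\epsilon^{-2}\log U\,(d\log(B+1)+\log(n/\eta))\big)$$

terms. A list formed in (a) therefore has $J\le1+m_t\Lambda$ terms. All grids have polynomial size $\|W\|$.

Each term has the form $\lambda\,g\circ\phi$, where:

- $g$ is either some $h_s$, or $\bar z_s$ for a nonlinear step $s$;
- $\phi$ is a composition of at most $2n$ transitions and roundings;
- $\lambda$ is a product of at most $n$ input coefficients and at most $n$ factors $1/((1-\delta)q_j)$.

Each $1/q_j$ is a power of 2 between 1 and $J$. Hence $\lambda$ has polynomial length, and the sampling can be done exactly with fair coins.

Now use induction on the depth $l$. In a list of depth 0, every $g$ is some $h_s$. Its terms can be evaluated in polynomial time, and in particular their values have polynomial length.

In a list of depth $l\ge1$, every other $g$ is $\bar z_s$ for a nonlinear step $s$ of depth at most $l$. The arguments of that step have depth at most $l-1$. By Condition 4 and the induction hypothesis, evaluating $\bar z_s$ takes polynomially many operations and polynomially many calls to polynomial-time functions. So the terms of depth $l$ can also be evaluated in polynomial time.

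The induction has only $k$ rounds, so a single polynomial bounds all evaluation times. Steps (b) and (c) make polynomially many evaluations. Stopping the algorithm when it exceeds the resulting bound makes the running time polynomial on the failure event too. □

**Corollary 3.4 (Policies).** *For a DP made of steps (4), (5) and (6), each scheme yields a policy whose cost from every state is at most $1+\epsilon$ times the optimum. For Algorithm 3 this holds with probability at least $1-\eta$. Each action is computed within the time bound of the scheme.*

*Proof.* At a decision or restart step, choose a minimizer with $\tilde z_r$ in place of $z_r$. The proof of Proposition 3.1 computes one. Let $v_t$ be the cost of this policy, which obeys the same recursion with the choices fixed. If $v_r\le\tilde z_r$ for all $r<t$, then $v_t\le\bar z_t\le\tilde z_t$. Hence $v_t\le(1+\epsilon)z_t$ for every $t$. □

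### 3.6 Examples in arbitrary dimension

In this section all distributions are listed explicitly, all numbers are in binary, and all cost functions are computable in polynomial time.

**Project networks.** Let $(V,E)$ be a directed acyclic graph with a terminal vertex $\tau$. Each arc $e$ has an independent nonnegative integer duration $D_e$. The completion time $C$ is the length of a longest path ending at $\tau$. Let $g$ be a nonnegative nondecreasing penalty.

In the *release time problem* we also choose, in advance, an earliest time $y_v\in\{0,\dots,H\}$ for each vertex $v$. This costs $\theta_v(y_v)$, for an arbitrary nonnegative nonincreasing $\theta_v$. The completion time $C(y)$ is the maximum, over all $v$ and all paths from $v$ to $\tau$, of $y_v$ plus the length of the path.

**Corollary 3.5.** *On arbitrary acyclic networks there is an FPRAS for $\mathbb E\,g(C)$, and in particular for $\Pr(C>L)$ and $\mathbb E\max\{C-L,0\}$. There is also an FPRAS for minimizing $\sum_v\theta_v(y_v)+\mathbb E\,g(C(y))$.*

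*Proof.* Use one coordinate per vertex. Let $B$ exceed $H$ plus the sum of the largest durations. Order the arcs so that all arcs entering a vertex precede all arcs leaving it. For $e=(u,v)$ and a duration $a$, let $\psi_{e,a}$ replace $x_v$ by

$$\max\{x_v,\ \min\{B,x_u+a\}\}.$$

This map is join-preserving. Start from $g(x_\tau)$ and process the arcs in reverse order, each by the linear step

$$f\mapsto\sum_a\Pr(D_e=a)\,f\circ\psi_{e,a}.$$

The last function equals $\mathbb E\,g(C(y))$ on $\{0,\dots,H\}^V$, and its value at 0 is $\mathbb E\,g(C)$. This DP has depth 0.

For the second claim, add one decision step with cost $\sum_v\theta_v(\min\{y_v,H\})$. Lowering to $H$ the coordinates of a decision that exceed $H$ never increases its total cost. The DP has depth 1. Apply Theorem 3.3 and Corollary 3.4. □

**Short paths.** In the same network, consider the probability that some path from $s$ to $\tau$ has length at most $L$. Let $x_v$ be one more than the largest remaining budget on arrival at $v$, or 0 if $v$ has not been reached within the budget. Start with $x_s=L+1$ and all other coordinates 0. An arc $(u,v)$ of length $a$ replaces $x_v$ by $\max\{x_v,x_u-a\}$. The terminal cost is the indicator of $x_\tau\ge1$. The depth is 0, so there is an FPRAS. Taking $L=0$ and lengths in $\{0,1\}$ gives two-terminal reliability in acyclic graphs.

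**Automata with a budget.** Take a nondeterministic finite automaton whose transitions carry nonnegative integer costs. We count the words of length $T$, given in unary, that have an accepting run of cost at most $L$.

Use one coordinate per automaton state, with the encoding of the previous example. A letter maps $x$ to the vector whose coordinate $q$ is the maximum of 0 and of the numbers $x_p-a$, over all transitions on that letter from a state $p$ to $q$ with cost $a$. The terminal cost is the indicator that some accepting coordinate is positive. Each of $T$ linear steps sums over the letters with coefficient 1. Theorem 3.3 gives an FPRAS. The problem contains both #NFA and the counting of knapsack solutions.

**Contagion.** In each of $T$ periods, each arc of a directed graph is active independently with a given probability. A vertex is infected in the next period if an active arc enters it from an infected vertex. Loops model persistent infection. Each period costs a nonnegative nondecreasing submodular function of the infected set. At $k$ prescribed periods the controller observes this set and may cure any vertices, at a nonnegative price $\alpha_v$ each.

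Take $B=1$ and two coordinates per vertex, for the current and the next period. Each arc is a linear step, and so is the passage to the next period. An intervention is a decision step with cost $\sum_v\alpha_v\max\{x_v-y_v,0\}$ on the current coordinates. The depth is $k$. For fixed $k$ we obtain an FPRAS and a near-optimal adaptive policy, in time polynomial in the size of the graph and in $T$.

### 3.7 Limits of the framework

Call $f$ *subadditive* if $f(x\vee y)\le f(x)+f(y)$ for all $x,y$.

**Theorem 3.6.**

1. *Replace $\mathcal M$ by the class of all nonnegative nondecreasing functions. Then approximation within any factor is NP-hard, even for $d=2$ and depth 0.*
2. *Replace $\mathcal M$ by the class of nonnegative nondecreasing subadditive functions. Then approximation within any factor below 2 is NP-hard, even for $d=2$.*
3. *There is a family of submodular DPs with $B=1$ that has no FPRAS unless BPP = PSPACE.*
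4. *Under the Exponential Time Hypothesis there is a constant $\gamma>0$ such that, for each fixed $d$, some family of submodular DPs has no scheme with running time $\epsilon^{-\gamma d}$ times a polynomial in the input size.*

*Proof.* For the first two claims, take a Partition instance $w_1,\dots,w_m$ with total $2H$. Let $B=2H$, and cap all additions at $B$.

For claim 1, let $z_1$ be the indicator of $\min\{x_1,x_2\}\ge H$, and let

$$z_{t+1}(x)=z_t(x+w_te_1)+z_t(x+w_te_2).$$

Then $z_{m+1}(0)>0$ exactly when a partition exists.

For claim 2, let $z_1$ be 1 plus the indicator of $\max\{x_1,x_2\}>H$. Let $z_{t+1}(x)$ be $\min\{z_t(x+w_te_1),\,z_t(x+w_te_2)\}$, clipped to $[1,2]$. Every function with values in $[1,2]$ is subadditive, so the modified Condition 1 holds. Conditions 2–4 hold as well. The value $z_{m+1}(0)$ is 1 if a partition exists and 2 otherwise.

For claims 3 and 4, take a closed quantified Boolean formula with matrix $\Phi$ and $d\beta$ variables. Let $B=2^\beta-1$, and identify assignments with the binary digits of states. Put $A=dB$, $\rho=(A+1)^{-2}$ and

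$$b(x)=(A+1)^2-\Big(A-\sum_ix_i\Big)^2.$$

Then $0<b\le(A+1)^2$. Raising one coordinate by 1 increases $b$ by at least 1, and every mixed second difference of $b$ equals $-2$. Hence $b+u\in\mathcal M$ for every $u:X\to[0,1]\cap\mathbb Q$. In particular, every rational-valued function between $b$ and $(1+\rho)b$ lies in $\mathcal M$.

Let $z_1=(1+\rho\Phi)\,b$. Eliminate the quantifiers from the inside out, each by the step

$$F(f)(x)=b(x)\cdot\mathrm{clip}\left(\mathrm{op}\left\{\frac{f(x^0)}{b(x^0)},\ \frac{f(x^1)}{b(x^1)}\right\}\right).$$

Here $x^0$ and $x^1$ are $x$ with the quantified digit set to 0 and to 1. The operation op is max for $\exists$ and min for $\forall$, and clip is the projection onto $[1,1+\rho]$.

Condition 1 holds by the preceding observation. Condition 3 holds because $F$ is nondecreasing and $F(Lf)\le L\,F(f)$ for $L\ge1$. Conditions 2 and 4 are immediate. The last function equals $(1+\rho)b$ if the formula is true and $b$ otherwise. So relative error $\epsilon=\rho/2$ decides the formula.

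With $\beta=1$ we have $1/\epsilon=O(d^2)$, which proves claim 3. For claim 4, fix $d$ and take a 3-SAT instance with $v$ variables, padded so that $d$ divides $v$. Then $1/\epsilon=O(4^{v/d})$. The supposed scheme would decide satisfiability in time $2^{2\gamma v}$ times a polynomial, which contradicts the hypothesis for small enough $\gamma$. □

Theorems 3.2, 3.3 and 3.6(3) together prove the Main Theorem.

## 4 Concluding remarks and future research

The K-approximation method extends to vector states once the recursion preserves submodularity, a property that is automatic for scalar states. Bounding either the dimension or the depth then gives a fully polynomial scheme.

Three questions remain open.

First, the hard instances of Theorem 3.6(3) use steps other than (4)–(6). We do not know whether the decision processes of Section 3.2 admit an FPRAS when dimension and depth are both unbounded.

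Second, fixed charges on individual coordinates do not in general preserve submodularity, so they lie outside the framework. Theorem 3.6(2) limits how far the class can be enlarged to include them.

Third, we do not know whether Algorithm 3 can be derandomized. Already at depth 0 this would give a deterministic FPTAS for #NFA.
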